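# Level bundle methods can drift: nonconvergent stability centers and sharp complexity bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the implementable level bundle algorithm of Bello Cruz and de Oliveira. For all values of its parameters, if the three latest linearizations are kept, its stability centers can oscillate or tend to infinity on a Lipschitz convex function of two variables that attains its minimum. The classical level method can also fail to converge in $\mathbb R^n$ when its level parameter is below $1-1/n$, whichever deterministic rule selects the iterate in the level set. We then measure the drift of the first algorithm in infinite-dimensional Hilbert space. Let the objective be $L$-Lipschitz, let the algorithm's parameter $D$ bound the distance to the solution set, and let the initial depth be $LD$. While the error exceeds $\varepsilon$, the centers stay within $O(D\log(LD/\varepsilon))$ of the initial point, and this order is attained for every bundle rule. With all linearizations kept, the worst-case number of oracle calls is $\Theta((LD/\varepsilon)^2\log^3(LD/\varepsilon))$. The upper bound holds for every deterministic bundle rule, and no such rule lowers the exponent of the logarithm below 2.

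**Keywords** Convex minimization · Level bundle method · Convergence of iterates · Oracle complexity

## 1 Introduction

Consider the problem
$$f_*:=\min_{x\in C}f(x),\tag{1}$$
where $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$ and $f:\mathcal H\to\mathbb R$ is convex and continuous. The solution set $S^*$ is assumed nonempty. An oracle returns $f(x)$ and one subgradient at each queried point.

### 1.1 Some level methods for convex minimization

The level method of Lemaréchal, Nemirovskii and Nesterov [10] projects the last iterate onto a level set of a cutting-plane model. Variants with restricted memory appear in [2,8,9]. For compact $C$ these methods reach accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ oracle calls, the optimal dimension-free order [11]. Compactness was removed in [5].

Bello Cruz and de Oliveira [1] proposed two algorithms for (1). The first needs levels that never fall below $f_*$. Its iterates converge strongly to the solution nearest to $x_0$, and they stay in the ball having that solution and $x_0$ as endpoints of a diameter. The second is an implementable imitation of the first. It uses an estimate $D$ of $\operatorname{dist}(x_0,S^*)$ and raises the level whenever a step is longer than $D$.

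For the second algorithm, [1, Theorem 4.3] shows that the values at the stability centers converge to $f_*$ and that any cluster points are solutions. Boundedness and convergence of the centers are not established, and complexity is mentioned only for compact $C$. By contrast, the centers of standard proximal bundle methods converge in finite dimension [6], and a strongly convergent proximal bundle method is given in [12].

### 1.2 Limits of the convergence theory

We show that the missing properties are false, and we determine by how much they fail.

- If the three latest linearizations are kept, the centers can be led along essentially any prescribed bounded path with short steps in a hyperplane. Already in $\mathbb R^2$ they may oscillate or have no cluster point (Theorem 3.1, Corollary 3.2).
- The iterates of the method of [10] may fail to converge in $\mathbb R^n$ if its level parameter is below $1-1/n$ (Theorem 3.3).
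- The centers drift at most logarithmically in the accuracy. In infinite dimension this is attained for every bundle rule (Theorems 4.1 and 4.3).
- The drift costs a factor $\log^3$ over the optimal complexity when all linearizations are kept, and between $\log^2$ and $\log^3$ for any deterministic bundle rule (Theorems 4.2 and 4.4).

The closest earlier counterexamples concern other methods: exact line search and block coordinate descent [4], the Frank–Wolfe algorithm [3], and strong convergence of the proximal point algorithm [7]. We know of none for level methods. Answering queries adaptively and hiding linear pieces in orthogonal directions are techniques of Nemirovsky and Yudin [11].

Section 2 states the algorithm and two lemmas. Section 3 gives the nonconvergence results, Section 4 the bounds on drift and complexity, and Section 5 some final remarks.

## 2 Preliminary material

Let $\ell_j(x)=f(x_j)+\langle g_j,x-x_j\rangle$ be the linearization returned at $x_j$. The following is Algorithm 2 of [1] with unrelaxed linearizations ($\lambda_j=1$ there) and without stopping tests. We call $\nu$ the *depth*.

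**Algorithm A**

- **Step 0** (Initialization). Choose $\kappa,\kappa_l\in(0,1)$, $D>0$ and $x_0\in C$. Either take a finite $f^{low}\le f_*$ and $\bar\nu=(1-\kappa_l)(f(x_0)-f^{low})>0$, or take $f^{low}=-\infty$ and any $\bar\nu>0$. Set $\nu=\bar\nu$, $\hat x=x_0$, $W=\mathcal H$, $J_0=\{0\}$ and $k=0$.
- **Step 1** (Level). Set $f^{lev}=f(\hat x)-\nu$ and $X=\{x\in C\cap W:\ell_j(x)\le f^{lev},\ j\in J_k\}$.
- **Step 2** (Empty set). If $X=\emptyset$, set $f^{low}=f^{lev}$, $\nu\leftarrow(1-\kappa_l)\nu$, $W=\mathcal H$, and go to Step 1.
- **Step 3** (Attenuation). Let $x^+=P_X(\hat x)$. If $\|x^+-\hat x\|>D$, set $\nu\leftarrow\nu/2$, $W=\mathcal H$, and go to Step 1.
- **Step 4** (Descent test). Call the oracle at $x_{k+1}=x^+$. If $f(x_{k+1})\le f(\hat x)-\kappa\nu$ (*descent step*), set $\hat x=x_{k+1}$, $\nu\leftarrow\min\{\nu,(1-\kappa_l)(f(\hat x)-f^{low})\}$ and $W=\mathcal H$. Otherwise (*null step*), set $W=\{x:\langle x-x_{k+1},\hat x-x_{k+1}\rangle\le0\}$.
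- **Step 5** (Bundle). Choose $J_{k+1}\subset\{0,\dots,k+1\}$ containing $k+1$, increase $k$, and go to Step 1.

A *bundle rule* is any deterministic way of carrying out Step 5. The successive centers are $\hat x_0=x_0,\hat x_1,\dots$. A *run* is a maximal group of consecutive oracle calls with the same center and depth. The first lemma collects arguments from [1, Sects. 2 and 3].

**Lemma 2.1** *At Step 1, $X\supset\{x\in C:f(x)\le f^{lev}\}$. In particular $f^{low}\le f_*$ throughout. If $\|g_j\|\le L$ for all $j$, a run of depth $\nu$ has at most $1+\big(LD/((1-\kappa)\nu)\big)^2$ calls.*

*Proof* The inclusion is clear when $W=\mathcal H$. It survives a null step, because the new $W$ contains the old $X$ and the level is unchanged.

After a null step at $x_k$, we have $\ell_k(x_k)>f^{lev}+(1-\kappa)\nu$ and $\ell_k(x^+)\le f^{lev}$. Hence $\|x^+-x_k\|\ge(1-\kappa)\nu/L$. Since $x^+\in W$,
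$$\|x^+-\hat x\|^2\ge\|x_k-\hat x\|^2+((1-\kappa)\nu/L)^2.$$
All calls of the run lie within distance $D$ of $\hat x$. □

Our examples for Algorithm A repeat the following pattern.

**Lemma 2.2** *Suppose Step 1 is reached with $x_k=\hat x$, $W=\mathcal H$ and level $E$. Put $c=\ell_k$, and let $z$ be the projection of $\hat x$ onto $\{c\le E\}$. Suppose that the oracle at $z$ returns a linearization $p$ with $p(z)=f(\hat x)$, and that a point $x'$ satisfies:*

1. *$c(x')=p(x')=E$, and $\hat x-x'$ is a nonnegative combination of $\nabla c$ and $\nabla p$;*
2. *$z,x'\in C$ and $\|x'-\hat x\|\le D$;*
3. *$\ell_j(z)\le E$ and $\ell_j(x')\le E$ for all $j<k$.*

*Then, for every bundle rule, $x_{k+1}=z$ is a null step and $x_{k+2}=x'$.*

*Proof* First, $z\in X\subset\{c\le E\}$. Thus $x^+=z$, and $\|z-\hat x\|\le\|x'-\hat x\|\le D$. The step is null and sets $W=\{c\le E\}$. Next, $x'\in X\subset\{c\le E,\ p\le E\}$. By condition 1, $x'$ is the projection of $\hat x$ onto the last set. □

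## 3 Level methods with nonconvergent iterates

### 3.1 Prescribing the stability centers

Let $\mathcal H=\mathcal H_0\times\mathbb R$, with points $(w,y)$. Take a sequence $\{w_i\}\subset\mathcal H_0$ whose increments $d_i=w_{i+1}-w_i$ satisfy
$$0<\|d_i\|\le D/2,\qquad K_i:=\sup_j\frac{\langle d_i,w_{i+1}-w_j\rangle}{\|d_i\|^2}<\infty.\tag{2}$$
The second condition is automatic for bounded sequences. Taking $j=i$ shows that $K_i\ge1$.

**Theorem 3.1** *Fix the parameters of Algorithm A, including $\bar\nu$, with either form of Step 0. Assume (2), and let $C$ contain $\{w_i\}\times[0,D/2]$ for all $i$. There are a Lipschitz convex function $f$ and numbers $y_i\to y_*\in[0,D/2]$ such that $(w_i,y_*)\in S^*$ for all $i$ and the following holds. Started at $x_0=(w_0,0)$, with any bundle rule that keeps the three latest linearizations, Algorithm A generates*
$$x_{2i}=\hat x_i=(w_i,y_i),\qquad x_{2i+1}=(w_i,y_{i+1}).$$
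*Moreover, $f$ is affine in a neighborhood of each iterate.*

In particular, $D$ is a valid upper bound on $\operatorname{dist}(x_0,S^*)$, and the oracle has no choice of subgradient.

*Proof* **The numerical sequences.** Put $\sigma_i=(-1)^i$ and define
$$\beta_i=\frac{2K_i}{\kappa(1-\kappa)(1-\kappa_l)},\qquad a_0=\frac{2\bar\nu}{D},\qquad a_i=\min\Big\{\frac{\kappa a_{i-1}}{4\beta_i},\|d_i\|\Big\}\ (i\ge1),\qquad b_i=\beta_ia_i.$$
Start from $F_0=0$, $y_0=0$ and $\nu_0=\bar\nu$, with $f^{low}=-\bar\nu/(1-\kappa_l)$ or $f^{low}=-\infty$. Given $\nu_i$, set
$$t_i=\frac{\nu_i}{a_i},\qquad y_{i+1}=y_i+\sigma_it_i,\qquad E_i=F_i-\nu_i,\qquad F_{i+1}=F_i-\kappa\nu_i,\qquad G_{i+1}=\frac{(1-\kappa)\nu_ia_{i+1}}{a_i+a_{i+1}}.$$
To obtain $\nu_{i+1}$, start from $\min\{\nu_i,(1-\kappa_l)(F_{i+1}-f^{low})\}$. As long as this depth exceeds $G_{i+1}$, apply the update of Step 2 with $f(\hat x)=F_{i+1}$.

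Inductively $f^{low}<E_i$ when these updates begin, so $F_{i+1}-f^{low}>(1-\kappa)\nu_i>G_{i+1}$. Hence
$$(1-\kappa_l)G_{i+1}<\nu_{i+1}\le G_{i+1}.$$
This gives $E_{i+1}>E_i$, and $f^{low}<E_{i+1}$ after the updates. It also gives
$$\tfrac12(1-\kappa)(1-\kappa_l)t_i\le t_{i+1}\le(1-\kappa)t_i,\qquad t_0=D/2.\tag{3}$$
Thus $E_i$ increases and $F_i$ decreases to a common limit $F_\infty$. The intervals with endpoints $y_i,y_{i+1}$ are nested and shrink to a point $y_*$. For $y=y_*$, and for $y=y_j$ with $j\ge i+2$,
$$\kappa t_{i+1}\le t_{i+1}-t_{i+2}\le\sigma_i(y_{i+1}-y)\le t_{i+1}.\tag{4}$$

**The function.** Define $f=\sup_i\max\{c_i,p_i\}$, where
$$c_i(w,y)=F_i-a_i\sigma_i(y-y_i),\qquad p_i(w,y)=E_i+b_i\sigma_i(y-y_{i+1})+\nu_i\frac{\langle d_i,w_{i+1}-w\rangle}{\|d_i\|^2}.$$
The gradients are uniformly bounded, because $a_i\le b_i\le b_0$ and, for $i\ge1$, $\nu_i/\|d_i\|\le t_0$. Write $\hat x_i=(w_i,y_i)$ and $z_i=(w_i,y_{i+1})$. Then
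$$c_i(\hat x_i)=p_i(z_i)=F_i,\qquad c_i(z_i)=c_i(\hat x_{i+1})=p_i(\hat x_{i+1})=E_i,\qquad p_i(\hat x_i)<F_i.$$

For $y$ as in (4) and any index $l$, relations (3) and (4) yield
$$c_i(w_l,y)\le E_i+a_it_{i+1}\le E_{i+1},\qquad p_i(w_l,y)\le E_i-\kappa b_it_{i+1}+K_i\nu_i\le E_i.\tag{5}$$
Here the inequality $E_i+a_it_{i+1}\le E_{i+1}$ is equivalent to $\nu_{i+1}\le G_{i+1}$. So all pieces of index below $i$ are at most $E_i$ at $\hat x_i$, $z_i$ and $\hat x_{i+1}$.

For $j>i$ we have $K_j\nu_j\le b_jt_j\le b_jt_i$ and $b_j\le\kappa a_i/4$. Therefore, at both $\hat x_i$ and $z_i$,
$$\max\{c_j,p_j\}\le F_{i+1}+2b_jt_i\le F_i-\kappa\nu_i/2.$$
It follows that $f$ is finite and Lipschitz, equals $c_i$ near $\hat x_i$, and equals $p_i$ near $z_i$.

By (5), $f(w_l,y_*)\le F_\infty$ for every $l$. On the other hand, $\min\max\{c_{i-1},c_i\}=F_i-G_i\to F_\infty$. Hence $f_*=F_\infty$ and $(w_l,y_*)\in S^*$. The initial lower bound is valid because it is below $E_0$.

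**The trajectory.** Suppose that the center has just moved to $\hat x_i$, with $i\ge1$. The bundle contains $c_{i-1}$ and $c_i$, so $X$ is empty while $\nu>G_i$. Step 2 therefore reduces the depth to $\nu_i$ without oracle calls. For $i=0$ the depth is already $\nu_0$.

At depth $\nu_i$, Lemma 2.2 applies with $c=c_i$, $p=p_i$, $z=z_i$ and $x'=\hat x_{i+1}$. Indeed, $\|\hat x_{i+1}-\hat x_i\|\le D/\sqrt2$, and
$$\hat x_i-\hat x_{i+1}=\frac{t_i+\mu b_i}{a_i}\nabla c_i+\mu\nabla p_i,\qquad \mu=\|d_i\|^2/\nu_i.$$
Finally, $f(\hat x_{i+1})=F_i-\kappa\nu_i$, so the step to $\hat x_{i+1}$ is a descent step. □

**Corollary 3.2** *For all parameter values, and for all bundle rules that keep the three latest linearizations, each of the following occurs for some Lipschitz convex $f$ with $\operatorname{dist}(x_0,S^*)\le D$.*

1. *$C$ is a rectangle in $\mathbb R^2$, and the centers have two cluster points at distance $D/2$.*
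2. *$C=\mathbb R^2$, and $\|x_k\|\to\infty$.*
3. *$C$ is an infinite-dimensional Hilbert space, and the centers converge weakly but have no strongly convergent subsequence.*

*Proof* In case 1, let $w_i$ alternate between $0$ and $D/2$. In case 2, take $w_i=iD/2$, for which $K_i=i+1$. In case 3, take $w_i=(D/4)e_i$ with $\{e_i\}$ orthonormal. □

### 3.2 The classical level method

Let $C\subset\mathbb R^n$ be compact, and define
$$m_k=\max_{j\le k}\ell_j,\qquad f_k^{up}=\min_{j\le k}f(x_j),\qquad\Delta_k=f_k^{up}-\min_Cm_k.$$
We consider any method that chooses, as a deterministic function of the past answers,
$$x_{k+1}\in\{x\in C:m_k(x)\le f_k^{up}-(1-\kappa_l)\Delta_k\}.\tag{6}$$
The method of [10] takes the projection of $x_k$, and its efficiency estimate is best for $\kappa_l=1/(2+\sqrt2)<1/2$. We call an iterate a *record* if its value is below all earlier values.

If the subgradients are bounded by $L$, then (6) gives $\|x_{k+1}-x_j\|\ge(1-\kappa_l)\Delta_k/L$ for all $j\le k$. Since $\Delta_k$ is nonincreasing and $C$ is compact, $\Delta_k\to0$ and $f_k^{up}\to f_*$.

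**Theorem 3.3** *Let $n\ge2$ and $0<\kappa_l<1-1/n$. Let $C=Z\times[-1,1]$, where $Z$ is a nondegenerate simplex in $\mathbb R^{n-1}$. For every method satisfying (6) and every $x_0\in C$, there are a Lipschitz convex function and a choice of subgradients for which the records form an infinite sequence that does not converge.*

*Proof* Let $\pi_v$ be the barycentric coordinate of the vertex $v$ of $Z$. Fix $\theta>0$ with $1-\kappa_l-\theta>1/n$.

We answer each query with an affine function, with uniformly bounded gradients. Each answer will be at least the current model at the current iterate, and at most the recorded values at earlier iterates. The supremum of all answers is then a Lipschitz convex function that reproduces the whole history.

Write $m$ for the current model and $F$ for the current best value. Call the state *open* if some $y^\circ\in(-1,1)$ satisfies $\max_{w\in Z}m(w,y^\circ)<F$. Answering $x_0=(w_0,y_0)$ with a suitable sign of $\pm(y-y_0)$ makes the state open. Given an open state and a vertex $v$, we produce in four steps a record with $\pi_v\ge1-\kappa_l-\theta$, followed by a new open state.

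(a) Choose $A$ and $s\in(0,1]$ with $\max_Zm(\cdot,y^\circ)<A<A+2s<F$, and put
$$g=\max\{m,\ A+s|y-y^\circ|\}.$$
This function agrees with the past answers. It equals its second term on $Z\times U$ for some open interval $U\subset(-1,1)$ containing $y^\circ$, and its minimum is attained only where $y=y^\circ$.

Answer the next queries with active affine pieces of $g$. The best values would converge to $\min_Cg$, so some iterate $\bar x=(\bar w,\bar y)$ has $\bar y\in U$ and $g(\bar x)<F$. Stop at the first such iterate, before answering it.

(b) Choose $F'\in(g(\bar x),F)$. Choose $\eta>0$ such that $\bar y+\eta<1$ and $m\le F'-\eta$ on $Z\times[\bar y,\bar y+\eta]$. Put $t=y-\bar y$, and answer with $c=F'-at$, where $0<a\le1$ and $F'+2a<F$.

(c) The new gap is positive, so by (6) the next iterate has $t=t'>0$. Choose $T$ with $0<2T<\min\{t',\eta\}$, and answer with
$$p=F'+a\big(t-T(\theta+\pi_v(w))\big).$$
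This exceeds $F'$ at the present iterate, is below $F'$ at $\bar x$, and is below $F'+2a$ on $C$. So it is admissible, and the best value remains $F'$. Now
$$\tfrac12(c+p)=F'-\tfrac12aT(\theta+\pi_v(w)).\tag{7}$$
At $w=v$ and $t=T(1+\theta)/2$, the pieces $c$ and $p$ coincide and dominate all others. Hence the gap is exactly $aT(1+\theta)/2$.

(d) By (6) and (7), the next iterate $x''=(w'',y'')$ satisfies $\theta+\pi_v(w'')\ge(1-\kappa_l)(1+\theta)$. Thus $\pi_v(w'')\ge1-\kappa_l-\theta$. The constraint coming from $c$ gives
$$y''-\bar y\ge(1-\kappa_l)T(1+\theta)/2>\theta T/2.$$
Put $y^\circ=\bar y+\theta T/2$. The model is at most $F'-a\theta T/2$ on $Z\times\{y^\circ\}$. Choose $F''<F'$ larger than both this number and the current level. Answer with $F''+a''(y-y'')$, where $0<a''\le1$ and $F''+2a''<F'$. Then $x''$ is a record, and the state is open at $y^\circ$.

Repeat these steps, cycling through the vertices. A limit of the records would satisfy $\pi_v>1/n$ for all $n$ vertices, which is impossible. □

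## 4 Drift and complexity of the implementable algorithm

We return to Algorithm A. Write $x_*=P_{S^*}(x_0)$ and $\delta_i=f(\hat x_i)-f_*$.

### 4.1 Upper bounds

**Theorem 4.1** *For every bundle rule and every center with $\delta_i>0$,*
$$\|\hat x_i-x_*\|\le\|x_0-x_*\|+D\,\frac{\log(\delta_0/\delta_i)}{\log(1/(1-\kappa))}.$$

*Proof* Consider a descent step. If $f^{lev}\ge f_*$, then $x_*\in X$ by Lemma 2.1, and the projection does not increase the distance to $x_*$. Otherwise $\nu$ exceeds the current error. The error is then multiplied by at most $1-\kappa$, while the distance grows by at most $D$. □

**Theorem 4.2** *Assume $\|x_0-x_*\|\le D$, $\|g_j\|\le L$ for all $j$, and $(1-\kappa_l)\delta_0\le\bar\nu\le LD$. Let $0<\varepsilon\le LD/2$. For every bundle rule, a center with error at most $\varepsilon$ is obtained within*
$$O\big((LD/\varepsilon)^2\log^3(LD/\varepsilon)\big)$$
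*oracle calls. The constant depends only on $\kappa$ and $\kappa_l$.*

*Proof* Put $q=\min\{1/2,1-\kappa_l\}$ and $\rho=1+\log(LD/\varepsilon)/\log(1/(1-\kappa))$. Consider the period during which the error $\delta$ of the center exceeds $\varepsilon$. Since $\delta_0\le LD$, Theorem 4.1 gives $\|\hat x-x_*\|\le\rho D$. We claim that
$$\delta\le\rho\nu/q.\tag{8}$$

This holds initially. When Step 2 or Step 4 reduces the depth, the new depth is $(1-\kappa_l)(f(\hat x)-f^{low})\ge(1-\kappa_l)\delta$, so (8) persists.

Suppose Step 3 halves the depth $\nu$. If $\delta>\nu$, then $\hat x+(\nu/\delta)(x_*-\hat x)\in X$ by convexity and Lemma 2.1. This gives $D<(\nu/\delta)\rho D$. So $\delta\le\rho\nu$ in either case, and (8) holds after the halving.

Consequently $\nu\ge\nu_{\min}:=q\varepsilon/\rho$. Consider the runs whose depth lies in $[2^j\nu_{\min},2^{j+1}\nu_{\min})$. By (8), at most $2\rho/(q\kappa)$ of them end with a descent step. Only $O(1)$ of them end in Step 2 or Step 3, since these steps reduce $\nu$ by fixed factors.

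Since $\nu\le LD$, Lemma 2.1 bounds each such run by $O(4^{-j}(LD/\nu_{\min})^2)$ calls. Summing over $j\ge0$ gives $O(\rho^3(LD/\varepsilon)^2)$. □

### 4.2 An example with logarithmic drift

For the rest of this section, $C=\mathcal H$ is infinite-dimensional and $e_0,e_1,\dots$ are orthonormal. Let $m$ be the least integer with $2^{-m}\le(1-\kappa)/2$.

**Theorem 4.3** *Fix the parameters of Algorithm A, with either form of Step 0. There is a $(\bar\nu/D)$-Lipschitz convex function with $\operatorname{dist}(x_0,S^*)\le D$ such that, for every bundle rule,*
$$\delta_i=2^{-mi}\delta_0\quad\text{and}\quad\|\hat x_i-x_0\|\ge iD/4\qquad\text{for all }i.$$

*Proof* After scaling and translation, $D=1$ and $\hat x_0=x_0=e_0$. Put
$$\gamma=\frac{1+\kappa}2,\qquad\nu_i=2^{-m(i+1)-3}\bar\nu,\qquad F_i=\gamma\nu_i,\qquad E_i=F_i-\nu_i<0.$$
Then $F_{i+1}\le F_i-\kappa\nu_i$.

Suppose $\hat x_i\in\operatorname{span}\{e_0,\dots,e_i\}$ is given, with norm $r_i\ge1$. Let $u_i=\hat x_i/r_i$, and define the acute angle $\alpha$ by $\cos\alpha=3\gamma/(5r_i)$. Set
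$$n_i=u_i\cos\alpha-e_{i+1}\sin\alpha,\qquad n_i'=u_i\sin\alpha+e_{i+1}\cos\alpha,$$
$$z_i=\hat x_i-\tfrac35n_i,\qquad\hat x_{i+1}=z_i+\tfrac45n_i'.$$
Define the linear functions
$$c_i(x)=\tfrac53\nu_i\langle n_i,x\rangle,\qquad p_i(x)=-B_i\langle n_i,x\rangle-\tfrac54\nu_i\langle n_i',x\rangle,\qquad B_i=\frac{5\nu_i(\gamma+\frac54r_i\sin\alpha)}{3(1-\gamma)}.$$
Direct substitution gives
$$c_i(\hat x_i)=p_i(z_i)=F_i,\qquad c_i(z_i)=c_i(\hat x_{i+1})=p_i(\hat x_{i+1})=E_i.$$
Also $\|\hat x_{i+1}-\hat x_i\|=1$, and $\hat x_i-\hat x_{i+1}=\frac35n_i-\frac45n_i'$ is a positive combination of $\nabla c_i$ and $\nabla p_i$.

Let $f=\max\{0,\sup_ic_i,\sup_ip_i\}$, so that $f_*=f(0)=0$. The gradients of $c_i$ and $p_i$ have norm at most $10r_i\nu_i/(1-\kappa)$. This is at most $\bar\nu$, because $r_i\le1+i\le2^{mi}$.

Since $\cos\alpha\le3/5$ and $\sin\alpha\ge4/5$,
$$\langle u_i,z_i\rangle\ge r_i/2,\qquad r_{i+1}\ge\langle u_i,\hat x_{i+1}\rangle\ge r_i+1/4,\qquad\|z_i\|\le r_{i+1}.\tag{9}$$
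All constructed points have nonnegative coordinates. So every point $x$ constructed up to and including $\hat x_i$ satisfies $0\le\langle u_i,x\rangle\le r_i$ and $\langle e_{i+1},x\rangle=0$. At such points $c_i\le F_i$ and $p_i\le0$.

Next, suppose that all pieces of index below $i$ are at most $E_{i-1}$ at $\hat x_i$. These pieces are linear and vanish on $e_{i+1}$. By (9), they are at most $E_{i-1}/2\le E_i$ at $z_i$ and $\hat x_{i+1}$. By induction this holds for every $i$. Hence $f=c_i$ near $\hat x_i$ and $f=p_i$ near $z_i$.

It remains to follow the depth. Step 4 does not alter it while $f^{low}$ keeps its initial value, since
$$(1-\kappa_l)(f(\hat x)-f^{low})\ge\bar\nu-F_0\ge\nu_0.$$
On arrival at $\hat x_i$, the depth is therefore $2^j\nu_i$ for some $j\ge1$. The set $X$ is nonempty at every level, because it contains $s\hat x_i+te_{i+1}$ when first $s$ and then $t$ are taken large. At depths at least $2\nu_i$, the constraint from $c_i$ forces a step of length at least $6/5$.

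So Step 3 halves the depth until it equals $\nu_i$. Lemma 2.2 then gives the iterates $z_i$ and $\hat x_{i+1}$, and the latter is a descent step. Finally, (9) gives $r_i\ge1+i/4$. □

### 4.3 Lower bounds on the complexity

Once the center has drifted to distance $r$ from the origin, an error $F$ is compatible with a slope as small as $F/r$. Attenuation then makes the depth smaller than the error by a factor of order $r$. Each descent step can cost $r^2$ times more than usual, and about $r$ such steps are needed.

**Theorem 4.4** *Let $\bar\nu=LD$, and let $LD/\varepsilon$ exceed a constant depending only on $\kappa$. For every bundle rule, there are an $L$-Lipschitz polyhedral convex function with $\operatorname{dist}(x_0,S^*)\le D$ and a choice of subgradients such that $f(x_k)-f_*>\varepsilon$ for all*
$$k\le c\,(LD/\varepsilon)^2\log^2(LD/\varepsilon).$$
*If all linearizations are kept, $\log^2$ can be replaced by $\log^3$. The constant $c>0$ depends only on $\kappa$.*

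*Proof* Take $D=1$. Follow the construction of Theorem 4.3 up to the last index $I$ with $F_I>2\varepsilon$. Put $F=F_I$, $r=r_I$ and $u=u_I$. Then $F\le2^{m+1}\varepsilon$, and $r\ge I/4$ is at least a constant multiple of $\log(L/\varepsilon)$. We may assume $r\ge8/\sqrt\kappa$.

Keep the *old pieces* $c_i,p_i$ for $i<I$. They are negative at $u$ and vanish on $e_j$ for $j>I$. Choose $\nu=2^{-j}\nu_{I-1}$ so that
$$\lambda:=\sqrt\kappa\,\nu\in[F/r,\ 2F/r).$$
Then $\nu<F/4$, so $j\ge1$.

**The new pieces.** Every further answer has the form
$$\ell(x)=\lambda\langle u,x\rangle-\beta-a\langle e,x\rangle,\qquad\beta\ge\lambda r-F\ge0,\tag{10}$$
where $e$ is a basis vector not used before. These pieces are nonpositive at the origin and at most $F$ at the iterates constructed so far. The function $f$ will be the maximum of $0$, the old pieces and the new pieces. Thus $f_*=f(0)=0$.

The answers are grouped in blocks $b=0,\dots,B-1$. We take $B=\lfloor F/(4\nu)\rfloor$ if all linearizations are kept, and $B=1$ otherwise. Block $b$ has a center $X_b$ with value $\Phi_b=F-b\kappa\nu$, starting from $X_0=\hat x_I$. Its level satisfies $\Phi_b-\nu\ge3F/4>\varepsilon$.

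All pieces of block $b$ use $\beta=\beta_b:=\lambda\langle u,X_b\rangle-\Phi_b$, so they equal $\Phi_b$ at $X_b$. The piece returned at $X_b$ has $a^2=\lambda^2(2-\kappa)/\kappa$, and hence gradient norm $\sqrt2\,\nu$. The next
$$M=\lfloor\kappa L^2/(8\lambda^2)\rfloor$$
queries are answered with $a=L/2$. All gradients have norm at most $L$. The pieces of one block satisfy
$$\omega:=\lambda^2\sum a^{-2}\le\frac\kappa{2-\kappa}+\frac\kappa2<\frac\kappa{1-\kappa}.\tag{11}$$

At $X_0$, the set $X$ is nonempty at every level, as in Theorem 4.3. At depths at least $2\nu$, the step has length at least $\sqrt2$. So Step 3 brings the depth down to $\nu$ without oracle calls.

We show below that, at depth $\nu$, each of the first $M+1$ projections $x$ in block $b$ satisfies
$$\|x-X_b\|\le1,\qquad\lambda\sigma<\kappa\nu,\quad\text{where }\sigma=\langle u,X_b-x\rangle.\tag{12}$$
We compute these projections without the old pieces. This is legitimate: by (12), the result is a positive multiple of $u$ plus a vector in the new directions. The old pieces are negative there, while the level is positive.

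Granting (12), the depth remains $\nu$. A fresh piece of block $b$ has value $\Phi_b-\lambda\sigma>\Phi_b-\kappa\nu$ at $x$, so the first $M$ calls are null steps. If another block follows, we answer the next call with the value $\Phi_{b+1}$. This is a descent step, and it gives $\beta_{b+1}=\beta_b+\kappa\nu-\lambda\sigma>\beta_b$.

Since $\beta$ never decreases and each direction $e$ is fresh, no new piece exceeds an earlier answer at its query point. It remains to prove (12), and to check that earlier pieces do not exceed later answers.

**Block 0, any bundle rule.** Each projection is the projection of $X_0$ onto a halfspace $\{\bar\ell\le F-\nu\}$, where $\bar\ell=\sum\pi_j\ell_j$ is a convex combination of pieces of the block. This follows by induction from the optimality conditions, because the next $W$ is exactly this halfspace. By the Cauchy–Schwarz inequality and (11),
$$\|\nabla\bar\ell\|^2=\lambda^2+\sum\pi_j^2a_j^2\ge\lambda^2(1+1/\omega)>\lambda^2/\kappa=\nu^2.$$
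Therefore $\|x-X_0\|=\nu/\|\nabla\bar\ell\|<1$ and $\lambda\sigma=\nu\lambda^2/\|\nabla\bar\ell\|^2<\kappa\nu$. The point $x$ has nonnegative coordinates in the new directions, so no earlier piece exceeds the fresh one there.

**Block $b$, all linearizations kept.** The halfspace $W$ is now redundant. Every earlier piece is at most the level at $x$, and hence below the answer.

Let $h_j$ be the excess of the $j$-th new piece over the level at $X_b$. For pieces of the present block, $h_j=\nu$. For pieces of earlier blocks, $h_j\le\kappa\nu$, because $X_b$ satisfied them at the preceding level.

Minimizing first over the directions $e$ shows that $\sigma$ minimizes
$$Q(\sigma)=\sigma^2+\sum_j(h_j-\lambda\sigma)_+^2/a_j^2,$$
and that $\|x-X_b\|^2=\min Q$. Hence $\sigma=\lambda\sum_j(h_j-\lambda\sigma)_+/a_j^2$.

If $\lambda\sigma\ge\kappa\nu$, only the present block contributes to this sum. Then (11) gives $\lambda\sigma\le\omega(1-\kappa)\nu<\kappa\nu$, a contradiction. Moreover,
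$$\min Q\le Q(\kappa\nu/\lambda)\le\frac{\nu^2}{\lambda^2}\big(\kappa^2+(1-\kappa)^2\omega\big)<1.$$
This proves (12).

We have produced at least $BM$ calls, and every value so far exceeds $\varepsilon$. Since $\lambda<2F/r$, the number $M$ is at least a constant multiple of $(Lr/\varepsilon)^2$. When all linearizations are kept, $B\ge\lfloor\sqrt\kappa\,r/8\rfloor$. Both bounds follow. □

### 4.4 Comments and comparisons

If the diameter of $C$ is $O(D)$, the proof of Theorem 4.2 works with $\rho=O(1)$ and gives the optimal order $(LD/\varepsilon)^2$. The logarithms are thus entirely due to the drift. They are not inherent in problem (1), since the projected subgradient method attains the optimal order when $L$ and $D$ are given.

The algorithm of [5] attenuates the level when the multiplier of the projection is large, whereas Algorithm A tests the length of the step. A bound on the multipliers makes each descent step an inexact proximal step with bounded stepsize, a setting in which convergence of the centers is classical [6]. The length test gives no such bound. In Theorem 3.1 it is never triggered, while the multiplier $\|d_i\|^2/\nu_i$ tends to infinity in all three cases of Corollary 3.2.

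## 5 Concluding comments

The convergence theorem for the implementable algorithm of [1] cannot be strengthened to boundedness or convergence of the centers, even in the plane. The ball that confines the conceptual algorithm has to be replaced by one whose radius grows like $D\log(LD/\varepsilon)$. This growth determines the worst-case complexity when all linearizations are kept.

Three cases are not settled here:

- The planar examples keep the three latest linearizations. For smaller bundles we prove divergence only in infinite dimension.
- For bundle rules that discard linearizations, the exponent of the logarithm is only shown to lie between 2 and 3.
- Theorem 3.3 says nothing about the classical method when $\kappa_l\ge1-1/n$.
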